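\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The number of directions in a smooth vector variational principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For monotonically semicontinuous, cone-bounded mappings on a Banach space with a Fr\'echet smooth norm, a $C^1$ version of the variational principle of Bednarczuk and Zagrodny is proved for countably many directions and their convex hull. The minimal point is common to these directions, and the perturbation depends on the direction. An example on $\mathbb R^2$, with values in any infinite-dimensional Banach lattice, shows that this fails for $\aleph_1$ directions lying in a compact set.
\end{abstract}

\pagestyle{myheadings}
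\thispagestyle{plain}
\markboth{SMOOTH VECTOR VARIATIONAL PRINCIPLE}{SMOOTH VECTOR VARIATIONAL PRINCIPLE}

\section{Introduction}
Let $(X,\rho)$ be a complete metric space, let $Y$ be a locally convex space ordered by a closed convex cone $K$, and let $f:X\to Y$ be $K$-bounded and monotonically semicontinuous (msc). Suppose that $D\subset K$ is closed, semi-complete, convex and bounded, with $0\notin\cl(D+K)$. Bednarczuk and Zagrodny \cite{bz} found a point $\bar x$ such that, for all $d\in D$ at once,
\begin{equation}\label{evp}
f(z)+\rho(z,\bar x)d\notin f(\bar x)-K\quad\text{for }z\neq\bar x .
\end{equation}
We ask for how many directions $d$ one point $\bar x$ can satisfy
\begin{equation}\label{svp}
f(z)+\varphi_d(z)d\notin f(\bar x)+\varphi_d(\bar x)d-K\quad\text{for }z\neq\bar x
\end{equation}
with \emph{smooth} functions $\varphi_d:X\to\mathbb R$, when $X$ is a Banach space with a Fr\'echet smooth norm. For $Y=\mathbb R$ and $D=\{\varepsilon\}$, \eqref{evp} is Ekeland's inequality \cite{ekeland}, and \eqref{svp} is the conclusion of the smooth principles of \cite{bp,dgz}.

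The nonsmooth principle \eqref{evp} has been extended to set-valued mappings and more general perturbations in \cite{hz,liung,qiu,tz}. Smooth vector principles were proved by Bednarczuk and Zagrodny \cite{bz2}, for a set of directions in a reflexive space with a normal cone, and by Kruger, Plubtieng and Seangwattana \cite{kps}, for one direction; see \cite[Remark 12]{kps} for a comparison. These two papers use forms of lower semicontinuity stronger than msc.

Under lower semicontinuity the number of directions in \eqref{svp} is irrelevant. Indeed, take $y^*\in Y^*$ nonnegative on $K$ with $\inf_Dy^*>0$. If $y^*\circ f$ is lower semicontinuous, then by \cite{bp} the function $y^*\circ f+\psi$ has a strict minimum for some smooth $\psi$. Hence \eqref{svp} holds for all $d\in D$ with $\varphi_d=\psi/\langle y^*,d\rangle$. Monotone semicontinuity, however, survives neither composition with $y^*$ nor addition of a smooth function. We show that under the hypotheses of \cite{bz} there is an exact threshold.

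\begin{enumerate}
\item[(a)] For every sequence in $D$ there is a point $\bar x$ satisfying \eqref{svp} for all $d$ in the convex hull of the sequence. The functions $\varphi_d$ are convex, of class $C^1$, and have Lipschitz constants as small as we wish (Theorem \ref{positive}).
\item[(b)] If $Y$ is an infinite-dimensional Banach lattice, there are a compact convex $D$ as above, a subset of $D$ of cardinality $\aleph_1$, and an order bounded msc mapping $f:\mathbb R^2\to Y$ with the following property. At every point, some direction from this subset admits no differentiable perturbation of any size, even locally (Theorem \ref{main}).
\item[(c)] If $K$ is pointed, then for any two distinct directions the small functions $\varphi_d$ in (a) cannot in general be taken equal (Theorem \ref{two}).
\end{enumerate}

In particular, a Banach lattice admits \eqref{svp} for all $f$ and $D$ as above if and only if its dimension is finite.

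Section 2 collects definitions and a lemma on smooth majorants. Countably many directions are treated in Section 3. The main example is constructed in Section 4. Section 5 concerns the dependence of the perturbation on the direction.

\section{Preliminaries}
Throughout, $Y$ is a real Hausdorff locally convex space, $K\subset Y$ is a closed convex cone, and $y\le y'$ means $y'-y\in K$. A mapping $f:X\to Y$ is \emph{msc} if
$$
x_n\to x\ \text{ and }\ f(x_{n+1})\le f(x_n)\ \text{ for all }n
\quad\Longrightarrow\quad f(x)\le f(x_n)\ \text{ for all }n,
$$
see \cite{gz,nemeth}. It is \emph{$K$-bounded} if $f(X)\subset M+K$ with $M$ bounded. A point $\bar x$ is a \emph{minimal point} of $g:X\to Y$ if $g(z)\le g(\bar x)$ implies $g(\bar x)\le g(z)$. Thus \eqref{svp} implies that $\bar x$ is a minimal point of $f+\varphi_d\,d$.

We call a nonempty set $D\subset K$ \emph{admissible} if it is closed, semi-complete (sequentially complete), convex and bounded, and $0\notin\cl(D+K)$. A point $x$ is an \emph{$\varepsilon$-approximate solution} with respect to $D$ if $f(X)$ does not meet $f(x)-\varepsilon D-K$.

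\begin{theorem}[Theorems 4.1 and 5.1 in \cite{bz}]\label{bzthm}
Let $X$ be a complete metric space, let $D$ be admissible, and let $f:X\to Y$ be msc and $K$-bounded. Given $x\in X$ and $\varepsilon,\lambda>0$, there are $x_0\in X$ and $d_0\in D$ such that $f(x_0)+\varepsilon\rho(x,x_0)d_0\le f(x)$ and
$$
f(z)+\varepsilon\rho(z,x_0)d\not\le f(x_0)\quad\text{for } z\neq x_0,\ d\in D.
$$
If $x$ is an $\varepsilon\lambda$-approximate solution with respect to $D$, then $\rho(x,x_0)<\lambda$.
\end{theorem}

Our perturbations are built from the functions
$$
p_{x,r}(z)=\sqrt{r^2+\rho(z,x)^2}-r,\qquad x\in X,\ r>0 .
$$
They are nonnegative and $1$-Lipschitz, and $\rho(z,x)-r\le p_{x,r}(z)\le\rho(z,x)$. Let $\mathcal P(L)$ be the set of sums $\sum_n\mu_np_{x_n,r_n}$, where $(x_n)$ is bounded, $\mu_n\ge0$ and $\sum_n\mu_n\le L$. Its members are $L$-Lipschitz. If $X$ is a Banach space whose norm is Fr\'echet differentiable away from $0$, they are also convex and of class $C^1$. This is because each $p_{x,r}$ has these properties and the series of derivatives converges uniformly.

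\begin{lemma}\label{flat}
Let $\bar x\in X$, $0<L<L'$ and $G:X\to(-\infty,+\infty]$. Assume that $G\ge-L\rho(\cdot,\bar x)$ and, unless $\bar x$ is isolated, that
$$
\liminf_{z\to\bar x,\ z\ne\bar x}\frac{G(z)}{\rho(z,\bar x)}\ge0 .
$$
Then there is $\chi=\sum_j\mu_jp_{\bar x,r_j}\in\mathcal P(L')$ such that $G(z)+\chi(z)>0$ for $z\ne\bar x$.
\end{lemma}

\begin{proof}
Fix $q\in(L/L',1)$. Put $s_0=+\infty$ and choose finite $s_1>s_2>\dots$ tending to $0$ such that, for all $n\ge0$,
$$
G(z)>-qL'2^{-n}\rho(z,\bar x)\quad\text{if }0<\rho(z,\bar x)<s_n .
$$
For $j\ge0$ let $\mu_j=L'2^{-j-1}$ and $r_j=(1-q)s_{j+1}$. If $s_{n+1}\le\rho(z,\bar x)<s_n$, then $p_{\bar x,r_j}(z)\ge q\rho(z,\bar x)$ for $j\ge n$. Hence $\chi(z)\ge qL'2^{-n}\rho(z,\bar x)$.
\end{proof}

\begin{definition}
A direction $d\in D$ is \emph{generated} by a sequence $(d_i)_{i\ge1}\subset D$ if for every $\tau\in(0,1)$ there is $d'\in\conv\{d_i:i\ge1\}$ such that
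\begin{equation}\label{thompson}
(1-\tau)d'\le d\le(1+\tau)d' .
\end{equation}
\end{definition}

Condition \eqref{thompson} is approximation in Thompson's metric \cite{thompson}. Every element of $\conv\{d_i:i\ge1\}$ is generated by $(d_i)$.

\section{Countably many directions}
We use the iteration of Borwein and Preiss \cite{bp}, in the metric form of Li and Shi \cite{lishi}, on pairs $(z,a)$. The coordinate $a_i$ records how far $f$ has decreased in the direction $d_i$. To apply msc we never let $a_i$ decrease, so at first the limit can be compared only with points where $f$ is smaller.

This difficulty is overcome by exponential penalties, similar to those in the exponential method of multipliers \cite{tb}. For each $i$ we add up the slopes of the penalties at the limit. If the sum is infinite, the rate of descent in the direction $d_i$ is zero. If it is finite, the constraints on $a_i$ have enough slack to permit comparison with larger values of $f$.

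\begin{theorem}\label{positive}
Let $X$ be a complete metric space, let $D$ be admissible, and let $(d_i)_{i\ge1}\subset D$. Let $f:X\to Y$ be msc and $K$-bounded. Then for all $x\in X$ and $\varepsilon,\eta,\lambda>0$ there are $\bar x\in X$ and $\psi\in\mathcal P(5\varepsilon/4)$ such that
\begin{enumerate}
\item[(i)] $f(\bar x)+\varepsilon(\rho(x,\bar x)-\eta)^+d_0\le f(x)$ for some $d_0\in D$;
\item[(ii)] for every $d$ generated by $(d_i)$, relation \eqref{svp} holds with
$$
\varphi_d=c_d\psi+\chi_d\in\mathcal P(3\varepsilon),
$$
where $c_d\in[0,1]$ and $\chi_d$ is of the form $\sum_j\mu_jp_{\bar x,r_j}$;
\item[(iii)] $\rho(x,\bar x)<\lambda$ if $x$ is an $\varepsilon\lambda$-approximate solution with respect to $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $f$ by $f/\varepsilon$, we may assume that $\varepsilon=1$. Take $x_0,d_0$ from Theorem \ref{bzthm}. Choose $\delta>0$ with $9\delta<\eta$. In the situation of (iii) require also that $9\delta<\lambda-\rho(x,x_0)$. Put $\delta_n=4^{-n}\delta$.

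\emph{Step 1. The iteration.} Let $c_{00}$ be the space of finitely supported real sequences, ordered coordinatewise. Write $Ta=\sum_ia_id_i$ for $a\in c_{00}$, and $\Sigma a=\sum_ia_i$ for $a\in\ell_1$. We construct pairs $(x_n,a^n)\in X\times c_{00}$, starting from $(x_1,a^1)=(x_0,0)$. With them we associate the sets
$$
S_n=\{(z,a)\in X\times c_{00}:\ a\ge a^n,\ f(z)+Ta\le f(x_n)+Ta^n\}
$$
and the following continuous functions on $X\times\ell_1$:
\begin{align*}
\Phi_0(z,a)&=p_{x_0,\delta_1}(z)-\Sigma a,\\
\Phi_n(z,a)&=\Phi_{n-1}(z,a)+2^{-n-2}p_{x_n,\delta_n}(z)
+\delta_n\sum_{i\ge1}2^{-i}\exp\frac{a^n_i-a_i}{\delta_n}.
\end{align*}
Put $V_n=\Phi_{n-1}(x_n,a^n)$, so that $\Phi_n(x_n,a^n)=V_n+\delta_n$. The construction maintains the inequality
\begin{equation}\label{ind}
\Phi_{n-1}\ge V_n-\delta_n\quad\text{on }S_n .
\end{equation}

If $(z,a)\in S_1$, then $Ta\in(\Sigma a)D$ by convexity. The choice of $x_0$ and the relation $D\cap(-K)=\emptyset$ give
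\begin{equation}\label{gain}
\Sigma a\le\rho(z,x_0)\quad\text{on }S_1 .
\end{equation}
Since $V_1=0$, this proves \eqref{ind} for $n=1$.

Suppose that \eqref{ind} holds for $n$. Then $\Phi_n$ is bounded below on $S_n$, and $(x_n,a^n)\in S_n$. So we can choose $(x_{n+1},a^{n+1})\in S_n$ with
\begin{equation}\label{choice}
V_{n+1}=\Phi_n(x_{n+1},a^{n+1})\le\min\Big\{V_n+\delta_n,\ \inf_{S_n}\Phi_n+\delta_{n+1}\Big\}.
\end{equation}
As $S_{n+1}\subset S_n$, we obtain \eqref{ind} for $n+1$.

\emph{Step 2. The limit.} By \eqref{ind} and \eqref{choice}, $2^{-n-2}p_{x_n,\delta_n}(x_{n+1})\le2\delta_n$. Hence
$$
\rho(x_n,x_{n+1})\le\delta_n+2^{n+3}\delta_n\le9\delta\,2^{-n}.
$$
Thus $(x_n)$ converges to a point $\bar x$, and $\rho(x_n,\bar x)\le18\delta\,2^{-n}$. The sequence $(a^n)$ is increasing, so by \eqref{gain} it converges in $\ell_1$ to some $\bar a$.

Since $T(a^{n+1}-a^n)\in K$, the sequence $(f(x_n))$ is decreasing. By msc, $f(\bar x)\le f(x_n)$ for all $n$. In particular $f(\bar x)\le f(x_0)$ and $\rho(x_0,\bar x)\le9\delta$, which proves (i) and (iii).

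For $k>n$, \eqref{choice} yields
$$
\Phi_n(x_k,a^k)\le V_k\le V_{n+1}+\sum_{j>n}\delta_j\le\inf_{S_n}\Phi_n+3\delta_{n+1}.
$$
Consequently,
\begin{equation}\label{almost}
\Phi_n(\bar x,\bar a)\le\inf_{S_n}\Phi_n+3\delta_{n+1}.
\end{equation}
Define
$$
\psi_n=p_{x_0,\delta_1}+\sum_{j=1}^n2^{-j-2}p_{x_j,\delta_j},\qquad
\psi=\lim_n\psi_n,\qquad \Delta=\psi-\psi(\bar x).
$$
Then $\psi\in\mathcal P(L)$ with $L=5/4$. Moreover, $\psi\ge\psi_n$ and
\begin{equation}\label{tail}
\psi(\bar x)-\psi_n(\bar x)\le\sum_{j>n}2^{-j-2}\cdot18\delta\,2^{-j}=6\delta_{n+1}.
\end{equation}

\emph{Step 3. Comparison along a convex combination.} Let $d=Tw$, where $w\in c_{00}$, $w\ge0$ and $\Sigma w=1$. Let $I$ be the support of $w$. Put
$$
b_{ij}=\exp\frac{a^j_i-\bar a_i}{\delta_j},\qquad
m=1+\sum_{j\ge1}\sum_{i\in I}2^{-i}w_ib_{ij}\in[1,+\infty],
$$
and, for $s\in\mathbb R$,
\begin{align*}
H_n(s)&=s+\sum_{j=1}^n\sum_{i\in I}2^{-i}b_{ij}\delta_j\big(\exp(sw_i/\delta_j)-1\big),\\
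h(s)&=\sup\{-\Delta(z):\ f(z)\le f(\bar x)+sd\},
\end{align*}
where $\sup\emptyset=-\infty$. We claim that
\begin{equation}\label{key}
h(s)\le H_n(s)+9\delta_{n+1}\quad\text{if }s\le0\ \text{ or }\ s<\min_{i\in I}(\bar a_i-a_i^n).
\end{equation}
Indeed, let $f(z)\le f(\bar x)+sd$. For $k\ge n$,
$$
f(z)+T(a^k-sw)\le f(\bar x)+Ta^k\le f(x_k)+Ta^k\le f(x_n)+Ta^n .
$$
Under either condition on $s$, we have $a^k-sw\ge a^n$ for large $k$. For such $k$ the pair $(z,a^k-sw)$ belongs to $S_n$. Letting $k\to\infty$ and using \eqref{almost}, we get
$$
-3\delta_{n+1}\le\Phi_n(z,\bar a-sw)-\Phi_n(\bar x,\bar a)=\psi_n(z)-\psi_n(\bar x)+H_n(s).
$$
Together with \eqref{tail}, this proves \eqref{key}.

For $s\le0$ the sequence $(H_n(s))_n$ is nonincreasing. Letting $n\to\infty$ in \eqref{key} gives $h(s)\le H_N(s)\le s$ for every $N$. Since $H_N(0)=0$ and $H_N'(0)\to m$,
\begin{equation}\label{left}
h(s)\le s\ \text{ for }s\le0,\qquad \limsup_{s\uparrow0}\frac{h(s)}{|s|}\le-m .
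\end{equation}

Suppose now that $m<\infty$. For $i\in I$ we have $b_{in}\to0$ as $n\to\infty$, that is,
$$
(\bar a_i-a^n_i)/\delta_n\to+\infty .
$$
Fix $M>0$. For small $s>0$ define $n=n(s)$ by $M\delta_{n+1}<s\le M\delta_n$. Then $n(s)\to\infty$ as $s\downarrow0$. Hence \eqref{key} applies for all sufficiently small $s$, and
$$
\frac{h(s)}s\le\frac{H_{n(s)}(s)}s+\frac9M .
$$
For $j\le n(s)$, the term with indices $i,j$ in $H_{n(s)}(s)/s$ lies between $0$ and $\exp(M)2^{-i}w_ib_{ij}$. It tends to $2^{-i}w_ib_{ij}$ as $s\downarrow0$. By dominated convergence, $H_{n(s)}(s)/s\to m$. Since $M$ is arbitrary, we conclude with the help of \eqref{left} that
\begin{equation}\label{both}
h(s)\le ms+o(|s|)\quad\text{as }s\to0,\qquad\text{if }m<\infty .
\end{equation}

\emph{Step 4. The perturbations.} For $d\in D$ consider the Gerstewitz scalarization
$$
g_d(z)=\inf\{s\in\mathbb R:\ f(z)\le f(\bar x)+sd\},\qquad\inf\emptyset=+\infty.
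$$
We show that for every $d$ generated by $(d_i)$ there is $c\in[0,1]$ such that
\begin{equation}\label{sub}
g_d\ge-\Delta^+,\qquad
\liminf_{z\to\bar x,\ z\neq\bar x}\frac{g_d(z)+c\Delta(z)}{\rho(z,\bar x)}\ge0 .
\end{equation}
The second inequality is void if $\bar x$ is isolated. If it fails, there are $\sigma>0$ and points $z_k$ with $0<\rho_k:=\rho(z_k,\bar x)\to0$ such that
\begin{equation}\label{bad}
f(z_k)\le f(\bar x)+s_kd,\qquad s_k=-c\Delta(z_k)-\sigma\rho_k .
\end{equation}
Note that $|s_k|\le(L+\sigma)\rho_k$.

First let $d=Tw$ be as in Step 3, and put $c=1/m$, with $1/\infty=0$. The first inequality in \eqref{sub} follows from \eqref{left}. Assume \eqref{bad}. If $m<\infty$, then \eqref{both} gives
$$
-\Delta(z_k)\le h(s_k)\le-\Delta(z_k)-m\sigma\rho_k+o(\rho_k),
$$
which is impossible. If $m=\infty$, then $h(-\sigma\rho_k)\ge-\Delta(z_k)\ge-L\rho_k$, contrary to \eqref{left}. So \eqref{sub} holds.

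Next let $d$ be any direction generated by $(d_i)$. Choose $d'_l\in\conv\{d_i:i\ge1\}$ satisfying \eqref{thompson} with $\tau=\tau_l\to0$. After passing to a subsequence, the constants $c_l$ found for $d'_l$ converge to some $c\in[0,1]$. For every real $s$,
$$
sd\le(s+\tau_l|s|)d'_l .
$$
Thus $f(z)\le f(\bar x)+sd$ implies $s+\tau_l|s|\ge g_{d'_l}(z)\ge-\Delta^+(z)$. Letting $l\to\infty$ gives the first inequality in \eqref{sub}. If \eqref{bad} held, the second inequality for $d'_l$ would give
$$
0\le-\sigma+L|c_l-c|+\tau_l(L+\sigma),
$$
which is false for large $l$. This proves \eqref{sub}.

Finally, put $c_d=c$ and $G=g_d+c_d\Delta$. Then $G\ge-|\Delta|\ge-L\rho(\cdot,\bar x)$. Lemma \ref{flat} with $L'=3/2$ provides $\chi_d$ such that $\varphi_d=c_d\psi+\chi_d\in\mathcal P(3)$ satisfies
$$
g_d(z)+\varphi_d(z)-\varphi_d(\bar x)>0\quad\text{for }z\ne\bar x .
$$
By the definition of $g_d$, this implies \eqref{svp}.
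\end{proof}

\begin{corollary}\label{all}
Under the assumptions of Theorem \ref{positive}, conclusion (ii) can be obtained for all $d\in D$ in each of the following cases:
\begin{enumerate}
\item[(a)] $D$ is a polytope;
\item[(b)] $Y$ is a separable normed space and $D$ is contained in the interior of $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a) let $(d_i)$ run through the vertices of $D$. In case (b) take $(d_i)$ dense in $D$. As $d'\to d$, both $d-(1-\tau)d'$ and $(1+\tau)d'-d$ tend to the interior point $\tau d$ of $K$. Hence \eqref{thompson} holds for some $d'=d_i$.
\end{proof}

\section{Uncountably many directions}
The next theorem shows that the sequence $(d_i)$ cannot be replaced by a set of cardinality $\aleph_1$. This remains so if $D$ is compact and arbitrarily close to a single direction, and if every requirement on the location of $\bar x$ and the size of $\varphi_d$ is abandoned.

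\begin{theorem}\label{main}
Let $Y$ be an infinite-dimensional Banach lattice with positive cone $K$, and let $0<\eta<1$. There are $e\in K\setminus\{0\}$, a compact admissible set $D$, a subset $E\subset D$ of cardinality $\aleph_1$, and an msc mapping $f:\mathbb R^2\to Y$ such that
\begin{enumerate}
\item[(i)] $(1-\eta)e\le d\le(1+\eta)e$ for $d\in D$, and $-3e\le f(x)\le2e$ for $x\in\mathbb R^2$;
\item[(ii)] for every $x\in\mathbb R^2$ there is $d\in E$ with the following property. If $\varphi:\mathbb R^2\to\mathbb R$ is Fr\'echet differentiable at $x$, then every neighborhood of $x$ contains a point $z$ such that
$$
f(z)+\varphi(z)d\le f(x)+\varphi(x)d-te\quad\text{for some }t>0 .
$$
\end{enumerate}
\end{theorem}

Fix $\Gamma\subset[0,1]$ of cardinality $\aleph_1$, and denote the unit vectors of $\ell_1(\Gamma)$ by $e_\gamma$. The construction uses the classical reason why the norm of $\ell_1(\Gamma)$ is nowhere G\^ateaux differentiable (see \cite{phelps}). Every $v\in\ell_1(\Gamma)$ vanishes at some $\gamma$, and then
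\begin{equation}\label{kink}
\|v\pm he_\gamma\|=\|v\|+h\quad\text{for }h>0 .
\end{equation}
To transfer \eqref{kink} to the plane, we encode the closed set
$$
W=\big\{v\in\ell_1(\Gamma):\ v(\gamma)\in\{0\}\cup\{\pm2^{-n}:n\ge1\}\ \text{ for all }\gamma\big\}
$$
by real numbers.

\begin{lemma}\label{code}
There is an injection $\pi:W\to[0,1)$ such that
\begin{enumerate}
\item[(a)] $|\pi(v)-\pi(v')|=o(\|v-v'\|)$ as $\|v-v'\|\to0$; in particular, $\pi$ is continuous;
\item[(b)] $\{\pi(v):v\in W,\ \|v\|<1\}$ is dense in $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_n$ be the set of finitely supported functions $\Gamma\to\{0,\pm2^{-n}\}$. For $v\in W$ let $v^{(n)}\in W_n$ agree with $v$ where $|v|=2^{-n}$ and vanish elsewhere. The sets $N_n=\{2^{n-1}(2l-1):l\ge1\}$, $n\ge1$, partition the positive integers. Choose pairwise disjoint countably infinite sets $\Gamma_n\subset\Gamma$.

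We define an injection $A_n$ from $W_n$ into the subsets of $N_n$. The vectors $2^{-n}e_\gamma$, $\gamma\in\Gamma_n$, are mapped bijectively onto the finite subsets of $N_n$. The remaining elements, of which there are at most continuum many, are mapped injectively to infinite subsets with infinite complement in $N_n$. Put
$$
\pi(v)=\sum_{n\ge1}\ \sum_{j\in A_n(v^{(n)})}2^{-j}.
$$
This is a binary expansion with infinitely many zeros. Hence $\pi(v)\in[0,1)$, and $\pi(v)$ determines every $v^{(n)}$. So $\pi$ is injective.

Each of the numbers $\pm2^{-l}$ is at distance at least $2^{-l-1}$ from the other values allowed in $W$. Therefore, if $2^{-n-1}\le\|v-v'\|<2^{-n}$, then $v^{(l)}=(v')^{(l)}$ for $l<n$. It follows that
$$
|\pi(v)-\pi(v')|\le\sum_{j\ge2^{n-1}}2^{-j}=2^{1-2^{n-1}},
$$
which proves (a).

Given $B\subset\{1,\dots,k\}$, choose for each $n\le k$ a point $\gamma_n\in\Gamma_n$ with $A_n(2^{-n}e_{\gamma_n})=B\cap N_n$. Then $v=\sum_{n\le k}2^{-n}e_{\gamma_n}$ belongs to $W$ and $\|v\|<1$. Among the first $k$ digits of $\pi(v)$, exactly those indexed by $B$ equal $1$. This proves (b).
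\end{proof}

\emph{Proof of Theorem \ref{main}.}
We work first in $Z=\mathbb R\times\ell_1(\Gamma)$, ordered by the closed convex cone $C=\{(t,v):\|v\|\le t\}$. Put
$$
\mathbf 1=(1,0),\qquad k_\gamma=(1,\eta e_\gamma),\qquad N(t,v)=t+\|v\| .
$$
Then $0\le k_\gamma\le2\cdot\mathbf 1$. The function $N$ is continuous and nondecreasing, and $y\le N(y)\mathbf 1$ for $y\in Z$.

\emph{Step 1. The mapping.} Fix a smooth function $\theta:\mathbb R\to(0,1/2)$ with $\theta'<0$. Let $\Omega\subset\mathbb R^2$ consist of the points
\begin{equation}\label{omega}
x=(u,\pi(v)+l),\quad\text{where }u\in\mathbb R,\ v\in W,\ l\in\mathbb Z,\ \ \theta(u)+\tfrac12\|v\|<1 .
\end{equation}
By Lemma \ref{code}, this representation is unique and $\Omega$ is dense in $\mathbb R^2$. Define
$$
F(x)=\big(\theta(u)-\tfrac12\|v\|,\ v\big)\ \text{ for }x\in\Omega,\qquad
F(x)=2\cdot\mathbf 1\ \text{ for }x\notin\Omega .
$$
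On $\Omega$ we have $N(F(x))=\theta(u)+\frac12\|v\|<1$ and $\|v\|<2$. Hence $-3\cdot\mathbf 1\le F(x)\le\mathbf 1$ on $\Omega$.

\emph{Step 2. $F$ is msc.} Let $x_j\to x$ with $(F(x_j))$ decreasing. If no $x_j$ belongs to $\Omega$, then $F(x)\le2\cdot\mathbf 1=F(x_j)$ for all $j$.

Otherwise $x_{j_0}\in\Omega$ for some $j_0$. For $j\ge j_0$ we have $N(F(x_j))\le N(F(x_{j_0}))<1$, so $x_j\in\Omega$. Write $x_j=(u_j,\pi(v_j)+l_j)$ and $F(x_j)=(t_j,v_j)$. The sequence $(t_j)$ is nonincreasing and bounded, and $\|v_j-v_k\|\le t_j-t_k$ for $k\ge j$. Thus $(v_j)$ converges to some $v\in W$.

Since $\pi(v_j)\to\pi(v)$, the integers $l_j$ are eventually equal to some $l$. Hence $x=(u,\pi(v)+l)$ with $u=\lim u_j$. Moreover,
$$
\theta(u)+\tfrac12\|v\|=\lim_jN(F(x_j))\le N(F(x_{j_0}))<1 .
$$
Therefore $x\in\Omega$ and $F(x)=\lim_jF(x_j)$. As $C$ is closed, $F(x)\le F(x_j)$ for all $j$.

\emph{Step 3. Every point fails in some direction.} Let $x\notin\Omega$ and take any $\gamma\in\Gamma$. If $\varphi$ is continuous at $x$ and $z\in\Omega$ is close enough to $x$, then
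$$
F(z)+\varphi(z)k_\gamma\le F(x)+\varphi(x)k_\gamma-\tfrac12\mathbf 1 .
$$

Now let $x\in\Omega$ be as in \eqref{omega}. The support of $v$ is countable, so there is $\gamma\in\Gamma$ with $v(\gamma)=0$. Put $h_n=2^{-n}$, $\beta=-1/(\eta\theta'(u))$ and
$$
z_n^\pm=\big(u\pm\beta h_n,\ \pi(v\mp h_ne_\gamma)+l\big).
$$
The vectors $v\mp h_ne_\gamma$ lie in $W$, and $z_n^\pm\in\Omega$ for large $n$. By \eqref{kink},
\begin{equation}\label{diff}
F(z_n^\pm)-F(x)=\mp\frac{h_n}{\eta}\,k_\gamma-\Big(\frac{h_n}2+o(h_n)\Big)\mathbf 1 .
\end{equation}
On the other hand, Lemma \ref{code}(a) gives $z_n^\pm=x\pm(\beta h_n,0)+o(h_n)$. If $\varphi$ is Fr\'echet differentiable at $x$, then
$$
\varphi(z_n^\pm)-\varphi(x)=\pm\alpha h_n+o(h_n),\qquad\alpha=\beta\,\partial_1\varphi(x).
$$
Choose the sign so that $\pm(\alpha-1/\eta)\le0$. From \eqref{diff} and $0\le k_\gamma\le2\cdot\mathbf 1$ we obtain, for this sign and all large $n$,
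$$
F(z_n^\pm)+\varphi(z_n^\pm)k_\gamma\le F(x)+\varphi(x)k_\gamma-\frac{h_n}4\,\mathbf 1 .
$$

\emph{Step 4. Passage to $Y$.} An infinite-dimensional Banach lattice contains pairwise disjoint positive vectors $y_1,y_2,\dots$ of norm one (see \cite{schaefer}). By disjointness, an absolutely convergent sum $\sum_nt_ny_n$ belongs to $K$ if and only if all $t_n\ge0$. Let $(g_n)$ be dense in the unit ball of the space of continuous functions on $[0,1]$. Define a linear mapping $J:Z\to Y$ by
$$
J(t,v)=\sum_{n\ge1}2^{-n}\Big(t+\sum_{\gamma\in\Gamma}v(\gamma)g_n(\gamma)\Big)y_n .
$$
The atomic measure with masses $v(\gamma)$ has total variation $\|v\|$. Hence $\inf_n\sum_\gamma v(\gamma)g_n(\gamma)=-\|v\|$, and
\begin{equation}\label{embed}
Jy\in K\iff y\in C .
\end{equation}
In particular, $J$ is injective. Put $f=J\circ F$, $e=J\mathbf 1$, $E=\{Jk_\gamma:\gamma\in\Gamma\}$ and
$$
D=\Big\{\sum_{n\ge1}2^{-n}t_ny_n:\ |t_n-1|\le\eta\ \text{ for all }n\Big\}.
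$$
The set $D$ is compact and convex, and $E\subset D$. Moreover, $D+K$ lies in the closed set $(1-\eta)e+K$, which does not contain $0$. So $D$ is admissible. By \eqref{embed} and Step 2, $f$ is msc. Statements (i) and (ii) follow from the definition of $D$ and from Steps 1 and 3. \hfill$\square$

\begin{corollary}\label{lattice}
For a Banach lattice $Y$ with positive cone $K$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\dim Y<\infty$;
\item[(b)] for every admissible $D$ and every $K$-bounded msc mapping $f:\mathbb R^2\to Y$ there is $\bar x\in\mathbb R^2$ such that each $d\in D$ satisfies \eqref{svp} with some $\varphi_d\in C^1(\mathbb R^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{main}, (b) implies (a). A finite-dimensional Banach lattice is order isomorphic to some $\mathbb R^n$ with the cone $\mathbb R^n_+$ (see \cite{schaefer}). There every admissible set lies in an admissible polytope $\{y\ge0:\alpha\le\sum_iy_i\le\beta\}$ with $\alpha>0$. Corollary \ref{all}(a), applied to this polytope, gives (b).
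\end{proof}

\section{Dependence on the direction}
If $y^*\circ f$ is lower semicontinuous and $y^*=1$ on $D$, the argument in the Introduction gives the same perturbation for all $d\in D$. For msc mappings a common small perturbation may not exist even for two directions. When $K$ is pointed, any two distinct nonzero elements of $K$ can be numbered so that the next theorem applies.

\begin{theorem}\label{two}
Let $d_1,d_2\in K\setminus(-K)$ with $d_1-d_2\notin K$, and let $L>0$. There is a bounded msc mapping $f:\mathbb R^2\to Y$ such that $f+\varphi d_1$ and $f+\varphi d_2$ have no common minimal point for any $L$-Lipschitz, Fr\'echet differentiable $\varphi:\mathbb R^2\to\mathbb R$.
\end{theorem}

\begin{proof}
Since $K$ is closed, there is $b\in(0,1)$ with $w:=bd_2-d_1\notin-K$. Choose $z^*\in Y^*$ nonnegative on $K$ with $\langle z^*,w\rangle=1$. Then $\langle z^*,d_2\rangle\ge1$. Take a smooth $\theta:\mathbb R\to(0,1)$ with $\theta'<0$ and $\theta(u)\langle z^*,d_1\rangle<1$ for all $u$. Put
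$$
A=\frac{2L}{1-b},\qquad s(v)=\dist(Av,2\mathbb Z),\qquad F(u,v)=\theta(u)d_1+s(v)w .
$$
The mapping $F$ is continuous and bounded, and $F\le d_1+d_2$. Let $\Omega$ be the open set where $\langle z^*,F\rangle<1$. Define $f=F$ on $\Omega$, and $f=(2+L/A)d_1+d_2$ elsewhere.

The value of $f$ outside $\Omega$ is its greatest value, and $z^*$ is at least $1$ at this value. If a convergent sequence with decreasing values of $f$ enters $\Omega$, then it stays in $\Omega$. Its limit is also in $\Omega$, because $\langle z^*,F\rangle$ is continuous and nonincreasing along the tail. It follows that $f$ is msc.

Suppose that $\bar x=(u,v)$ is a common minimal point. Within distance $1/A$ of $\bar x$ there is a point $z=(u,v')$ with $s(v')=0$, and $z\in\Omega$. If $\bar x\notin\Omega$, then
$$
f(z)+\varphi(z)d_1\le f(\bar x)+\varphi(\bar x)d_1-d_1,
$$
contrary to minimality. Hence $\bar x\in\Omega$, and so $s(v)<1$.

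By minimality in the direction $d_1$, the function $\theta+\varphi(\cdot,v)$ has a local minimum at $u$. Thus $\partial_1\varphi(\bar x)=-\theta'(u)$. For small $t>0$ choose $z_t=(u_t,v_t)\in\Omega$ with
$$
\theta(u_t)=\theta(u)+t,\qquad |v_t-v|=t/A,\qquad s(v_t)=s(v)+t .
$$
Then $f(z_t)-f(\bar x)=tb\,d_2$ and $\varphi(z_t)-\varphi(\bar x)\le-t+Lt/A+o(t)$. Consequently,
$$
f(z_t)+\varphi(z_t)d_2\le f(\bar x)+\varphi(\bar x)d_2-\Big(\frac{1-b}2\,t+o(t)\Big)d_2 ,
$$
which contradicts minimality in the direction $d_2$.
\end{proof}

For the segment joining $d_1=(1,0)$ and $d_2=(0,1)$ in $K=\mathbb R^2_+$, considered at the end of \cite{bz}, even positive multiples of one function are insufficient, whatever their size.

\emph{Example.} Let $(q_n)_{n\ge1}$ enumerate $\mathbb Q$ without repetitions, and put $\alpha_n=\sum_{j:\,q_j>q_n}2^{-j}$. Take a smooth $\theta:\mathbb R\to(0,1)$ with $\theta'<0$. Define $f:\mathbb R^2\to\mathbb R^2$ by
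$$
f(u,q_n)=\big(\alpha_n+2^{-n}\theta(u),\ \arctan q_n\big),\qquad f(u,v)=(2,2)\ \text{ for }v\notin\mathbb Q .
$$
If $q_l>q_n$, then $f_1(u',q_l)<\alpha_n<f_1(u,q_n)$ for all $u,u'$. So values on different rational lines are incomparable. A sequence with decreasing values therefore either has the constant value $(2,2)$ or eventually stays on one rational line. Hence $f$ is msc, and it is clearly bounded.

Let $\varphi\in C^1(\mathbb R^2)$ and $c_1,c_2>0$. Suppose that $\bar x$ is minimal for both $f+c_1\varphi d_1$ and $f+c_2\varphi d_2$. The rational lines are dense and $f\le(1,\pi/2)$ on them, so $\bar x=(u,q_n)$ for some $u$ and $n$. Minimality for $d_1$ gives $c_1\partial_1\varphi(\bar x)=-2^{-n}\theta'(u)>0$. Thus $\varphi(u',q_n)<\varphi(\bar x)$ for some $u'<u$. If $q_l>q_n$ is close enough to $q_n$, both coordinates of $f+c_2\varphi d_2$ are smaller at $(u',q_l)$ than at $\bar x$, a contradiction.

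\section{Comments}
The data of Theorem \ref{main} satisfy all the assumptions of Theorem \ref{bzthm}. So the nonsmooth relation \eqref{evp} holds at one point for the whole of $D$. By Theorem \ref{positive}, every countable subset of $E$ has a common point for the smooth relation \eqref{svp}, whereas $E$ itself has none. The example also shows that approximation in the sense of \eqref{thompson} cannot be replaced by approximation in norm, and that the interiority assumption in Corollary \ref{all}(b) cannot be dropped, even in $\ell_2$.

In a Banach space with a Fr\'echet smooth norm, Theorem \ref{positive} gives $\varphi_d'(\bar x)=c_d\psi'(\bar x)$. Thus the derivatives at $\bar x$ are nonnegative multiples of one functional. By the last example, the perturbations themselves need not be obtainable as positive multiples of one function.

We have not tried to optimize the constant $3$ in Theorem \ref{positive}. Nor do we decide whether statement (b) of Corollary \ref{lattice} holds for finite-dimensional cones that are not polyhedral, when $D$ meets the boundary of the cone.

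\end{document}
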